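# Second-order minimax estimation of location over Hellinger balls

Claude

*Autonomous unpublished manuscript*

**Summary.** Park (1991) showed that one adaptive estimator of a center of symmetry is asymptotically minimax over the Hellinger balls of radius $cn^{-1/2}$ for all fixed $c$ at once. We show that, for squared error about the true center, such simultaneous optimality ends at the first order. The error density ranges over a Sobolev ball of integer order $\beta\ge2$ around a known smooth density, with which it agrees outside a bounded interval. We allow $0\le c\le n^\gamma$, where $\gamma<1/(4\beta)$. The second-order term of the minimax risk is Pinsker's bound with the squared bias of the estimated score weighted by $1+4c^2$. The maximum risk of any estimator, however it is tuned to the data, is matched or improved to second order at all these radii by a kernel estimator with one nonrandom bandwidth. Hence no estimator is second-order minimax for two different fixed values of $c$. We find the exact price of not knowing $c$, which grows like a power of the largest value allowed.

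## 1. Introduction

Call an estimator *first-order minimax* if its maximum risk has the smallest possible leading term, and *second-order minimax* if the next term is also smallest possible. In semiparametric problems the first property hardly restricts the amount of smoothing. The second one determines it.

Let the model be $g(\cdot-\theta)$, where $g$ is an unknown symmetric density with finite Fisher information $I$. Stone (1975) estimated $\theta$ efficiently in this model. Park (1991), extending the parametric theory of Beran (1981), let the true density $q$ vary over a Hellinger ball of radius $cn^{-1/2}$. He proved that a kernel-based one-step estimator is uniformly asymptotically normal, with variance $1/(nI)$, about a functional $\theta(q)$ satisfying $|\theta(q)-\theta|\le 2c(nI)^{-1/2}$. The largest second moment of its limit laws about $\theta$ is therefore $(1+4c^2)/I$. This is the first-order benchmark even for known $g$ [see Rieder (1994)]. Neither the estimator nor its bandwidth has to depend on $c$.

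Park raised two further points. One is the choice of the bandwidth. The other is that his estimator is tuned by a nonrandom sequence, whatever the contamination actually present. Beran had suggested tuning by a goodness-of-fit statistic, and Park asked whether nonrandom tuning is inherent in the problem.

Without contamination, second-order theory has since been developed. Mammen and Park (1997) and Linton and Xiao (2001) obtained expansions for particular adaptive estimators. Golubev and Härdle (2000) found second-order minimax estimators in partial linear models. The work closest to ours is Dalalyan et al. (2006). For the shift of a symmetric signal in Gaussian white noise, they identified the second-order minimax risk with the bound of Pinsker (1980) for estimating a derivative.

With contamination, Ruckdeschel (2010) studied higher-order risks of parametric $M$-estimators on gross-error neighborhoods. Rieder et al. (2008) computed first-order costs of not knowing the radius, and Liu and Gao (2019) found costs in rate for pointwise density estimation. None of these gives a second-order bound over neighborhoods of a semiparametric model.

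We give such a bound for all estimators and for a whole range of radii simultaneously. Let $V(b)$ and $B(b)$ be the integrated variance and the maximal integrated squared bias of the best kernel estimator of the score with bandwidth $b$. For the Sobolev classes of Sect. 2 and $c\le n^\gamma$, $\gamma<1/(4\beta)$, the best attainable second-order risks, as functions of $c$, are the curves
$$c\mapsto V(b)+(1+4c^2)B(b).$$
Only the bias is magnified, because the contaminating density is fixed before the sample is drawn and can exploit only the systematic error of the estimated score. So more contamination calls for *less* smoothing. Moreover, tuning to the data cannot improve on these curves. In this second-order sense, nonrandom tuning is inherent in the problem.

At $c=0$ our constant is that of Dalalyan et al. (2006); our subject is its dependence on $c$. The lower bound reduces the problem to a bias–variance inequality. Inequalities of that kind appear in Low (1995) and Derumigny and Schmidt-Hieber (2023). Ours is proved by the method of van Trees [Gill and Levit (1995)], as used for Pinsker's theorem by Belitser and Levit (1995).

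Section 2 states the lower bound. Section 3 constructs estimators that attain it and derives the price of an unknown radius. Section 4 contains an example. The two theorems are proved in Sects. 5 and 6.

## 2. Second-order minimax bound

Let $g_0$ be a positive, even, infinitely differentiable density on $R$. Assume that all derivatives of order at least one of $g_0'/g_0$ are integrable. The logistic and Student densities qualify. Fix $a>0$, $L>0$ and an integer $\beta\ge2$. Let $\mathscr G$ be the set of even densities $g=g_0+v$ such that $v$ belongs to the Sobolev space $H^\beta(R)$, vanishes outside $[-a,a]$, and satisfies
$$g\ge g_0/2,\qquad \int (v^{(\beta)})^2/g\le L.$$

Write $G$ for the law with density $g$, and put $s=g^{1/2}$, $l=-g'/g$ and $I=I(g)=\int l^2g$. The norms of $L^1(R)$, $L^2(R)$ and $L^2(G)$ are $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_G$. Since $\sup|v|\le C\|v^{(\beta)}\|$, the functions $v$ are bounded in $H^\beta$. Hence $g$, $g'$, $l$, $\|g''\|_1$, $\|l'\|_G$, $\|s''\|$, $I$ and $1/I$ are bounded uniformly over $\mathscr G$.

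The observations $X_1,\dots,X_n$ are i.i.d. with a density $q$ in
$$N_n(\theta,g,c)=\{q:\ n^{1/2}\|q^{1/2}-s(\cdot-\theta)\|\le c\}.$$
No smoothness or symmetry is required of $q$. Put $\kappa=\kappa(c)=1+4c^2$. The *excess risk* of an estimator $T$ is
$$\Delta_n(T,c)=\sup_{|\theta|\le1,\ g\in\mathscr G}\ \sup_{q\in N_n(\theta,g,c)} I^2\{nE_q(T-\theta)^2-\kappa/I\}.\tag{2.1}$$

For $b>0$ define
$$V(b)=\frac A{nb^3},\qquad B(b)=Lb^{2\beta-2},\qquad A=\frac{2a(\beta-1)^2}{3\pi(\beta+2)(2\beta+1)}.$$
The convex function $V+\kappa B$ is smallest at
$$b_n(\kappa)=\Big\{\frac{a(\beta-1)}{\pi(\beta+2)(2\beta+1)L\kappa n}\Big\}^{1/(2\beta+1)}.\tag{2.2}$$
With $p=3/(2\beta+1)$, its minimum is
$$\Delta_n^*(\kappa)=\frac{a(\beta-1)}{3\pi(\beta+2)\,n\,b_n(\kappa)^3}=\frac13\Big\{\frac{a(\beta-1)}{\pi(\beta+2)n}\Big\}^{1-p}\{(2\beta+1)L\kappa\}^p.\tag{2.3}$$

Throughout, $0<\gamma<1/(4\beta)$ is fixed and $c_n$ is a sequence with $0<c_n\le n^\gamma$. Put $\kappa_n=\kappa(c_n)$ and $\mathscr B_n=[b_n(\kappa_n),b_n(1)]$.

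**Theorem 2.1.** *There is a sequence $\varepsilon_n\to0$ with the following property. For all large $n$ and every estimator $T$, there is a nonrandom $b\in\mathscr B_n$ such that*
$$\Delta_n(T,c)\ge(1-\varepsilon_n)\{V(b)+\kappa(c)B(b)\}\qquad\text{for all }0\le c\le c_n.\tag{2.4}$$

*Proof.* See Sect. 5.

The bound remains true for every class of densities containing $\mathscr G$.

Below, constants $C$ and all $O$ and $o$ terms are uniform in $T$, $\theta$, $g$, $q$, $c\le c_n$ and $b\in\mathscr B_n$. Let
$$\eta_n=\max_{b\in\mathscr B_n}\{V(b)+\kappa_nB(b)\}=O(n^{2\gamma-2/5}).$$
Both $\kappa$ and $1/b$ are bounded by $C$ times a power of $n$ with exponent less than $1/(2\beta)$, and $3\gamma<2/5$. Hence, for some $\delta>0$,
$$\frac1{nb^{2\beta}}+\frac\kappa{nb^3}+\frac\kappa{nB(b)}+\kappa^{1/2}\eta_n=O(n^{-\delta}).\tag{2.5}$$

## 3. Second-order minimax estimation

### 3.1. *The estimator*

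Let $\chi$ be even, smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on a neighborhood of $[-a,a]$. Let $K$ be an even, smooth, compactly supported kernel whose Fourier transform $\hat K(\omega)=\int e^{i\omega y}K(y)\,dy$ satisfies
$$|1-\hat K(\omega)|\le\min(|\omega|^{\beta-1},C|\omega|^\beta).\tag{3.1}$$
Put $K_b(y)=K(y/b)/b$ and $\bar K_b(y,z)=\frac12\{K_b(y-z)+K_b(y+z)\}$. Define
$$\hat g_t(y)=g_0(y)+\chi(y)\Big\{n^{-1}\sum_j\bar K_b(y,X_j-t)-K_b*g_0(y)\Big\},$$
$$\hat l_t=-\hat g_t'/\max(\hat g_t,g_0/4),\qquad U(t)=n^{-1}\sum_i\hat l_t(X_i-t).$$
Let $\hat t$ be the zero of the continuous function $U$ nearest to the sample median. Take the smaller zero in a tie, and the median itself if there is no zero. Let $\hat\theta_b$ be the projection of $\hat t$ onto $[-1,1]$.

**Theorem 3.1.** *Let $A'=\frac12\|K'\|^2\|\chi\|^2$. Uniformly in $0\le c\le c_n$ and $b\in\mathscr B_n$,*
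$$\Delta_n(\hat\theta_b,c)\le(1+o(1))\{(A'/A)V(b)+\kappa(c)B(b)\}.\tag{3.2}$$

*Proof.* See Sect. 6.

The constant $A'$ can be brought arbitrarily close to $A$. To see this, note that
$$\frac Aa=\frac1{2\pi}\int\omega^2(1-|\omega|^{\beta-1})_+^2\,d\omega.$$
Approximate $(1-|\omega|^{\beta-1})_+$ from above by an even, smooth, compactly supported function that is at most 1 and equals 1 near the origin. Its inverse Fourier transform is a Schwartz function with integral 1 and vanishing higher moments. Multiply it by a wide cutoff, and restore the moments of order below $\beta$ by a small, even, smooth, compactly supported correction. This changes the Fourier transform by an arbitrarily small multiple of $|\omega|^{\beta-1}$, so a slight rescaling gives (3.1). Finally, take $\|\chi\|^2$ close to $2a$.

By letting $K$ and $\chi$ vary slowly enough with $n$, we obtain (3.2) with $A'=A$. Then, by Theorem 2.1, for every sequence of estimators $T_n$ there are nonrandom bandwidths $b$ with
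$$\Delta_n(\hat\theta_b,c)\le(1+o(1))\Delta_n(T_n,c)\qquad\text{uniformly in }0\le c\le c_n.$$

### 3.2. *The price of an unknown radius*

Let $\Phi(y)=(1-p)y^{-p}+py^{1-p}$. This function decreases strictly on $(0,1]$, increases strictly on $[1,\infty)$, and has $\Phi(1)=1$. From (2.2) and (2.3),
$$V(b_n(\kappa'))+\kappa B(b_n(\kappa'))=\Phi(\kappa/\kappa')\,\Delta_n^*(\kappa).\tag{3.3}$$

**Corollary 3.1.** (i) *Uniformly in $0\le c\le c_n$,*
$$\inf_T\Delta_n(T,c)=(1+o(1))\Delta_n^*(\kappa(c)).$$

(ii) *Suppose that $\Delta_n(T_n,c_n')\le(1+o(1))\Delta_n^*(\kappa(c_n'))$ for some $c_n'\in[0,c_n]$. Then, uniformly in $0\le c\le c_n$,*
$$\Delta_n(T_n,c)\ge(1-o(1))\,\Phi\big(\kappa(c)/\kappa(c_n')\big)\,\Delta_n^*(\kappa(c)).$$

(iii) *The price of not knowing $c\in[0,c_n]$ is*
$$\inf_T\sup_{0\le c\le c_n}\frac{\Delta_n(T,c)}{\Delta_n^*(\kappa(c))}=(1+o(1))\frac{p^p(1-p)^{1-p}(\kappa_n-1)}{(\kappa_n-\kappa_n^p)^{1-p}(\kappa_n^p-1)^p}.$$
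*If $c_n\to\infty$, this is asymptotic to $p^p(1-p)^{1-p}\kappa_n^{p(1-p)}$.*

*Proof.* Part (i) follows from the two theorems.

For (ii), let $b_n(\kappa')$ be the bandwidth that Theorem 2.1 assigns to $T_n$. By (3.3), $\Phi(\kappa(c_n')/\kappa')\to1$, so $\kappa'/\kappa(c_n')\to1$. Now use (2.4), (3.3) and the inequality $|y\Phi'(y)|\le\Phi(y)$.

For (iii), the two theorems show that the left side is asymptotic to
$$\min_{1\le\kappa'\le\kappa_n}\max\{\Phi(1/\kappa'),\Phi(\kappa_n/\kappa')\}.$$
The first entry increases from 1 and the second decreases to 1. They are equal at $\kappa'=p(\kappa_n-\kappa_n^p)/\{(1-p)(\kappa_n^p-1)\}$, which gives the formula. ∎

*Remark.* The contaminated densities used in Sect. 5 lie within Hellinger distance $o(n^{-1/2})$ of another translate of $g$. This is why a goodness-of-fit statistic cannot help.

*Remark.* Our loss is measured from $\theta$, so it counts the bias caused by contamination. We make no claim about second-order constants for loss measured from Park's $\theta(q)$, and we do not claim that the range of $\gamma$ is the largest possible. The estimator uses $g_0$, $a$ and $\beta$, and its optimal bandwidth also uses $L$.

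## 4. An example

Let $g_0$ be logistic and $\beta=2$. The results then cover Hellinger radii up to $n^{\gamma-1/2}$ for any $\gamma<1/8$. The kernels of Sect. 3 approximate the Fejér kernel, and
$$b_n(\kappa)=\Big(\frac a{20\pi L\kappa n}\Big)^{1/5},\qquad \Delta_n^*(\kappa)=\frac13\Big(\frac a{4\pi}\Big)^{2/5}(5L\kappa)^{3/5}n^{-2/5}.$$
Thus one should smooth as if the sample size were $n(1+4c^2)$.

Consider any estimator that is second-order minimax at the model. Asymptotically, its excess risk is at least 1.29 times the minimum at $c=1$, and at least 2.58 times the minimum at $c=3$. At $c=n^\gamma$ the factor is at least of order $n^{4\gamma/5}$. The best compromise over $0\le c\le n^\gamma$ loses a factor of exact order $n^{12\gamma/25}$.

## 5. Proof of Theorem 2.1

We may assume that $|T|\le1$. Let $\mathscr C=\{c\in[0,c_n]:\Delta_n(T,c)\le\eta_n\}$. For $c\notin\mathscr C$, (2.4) holds with every $b\in\mathscr B_n$. So we suppose that $\mathscr C$ is not empty.

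Fix $\varepsilon\in(0,1/4)$. Let $\kappa'\in[1,\kappa_n]$ and $b=b_n(\kappa')$, and write $V,B$ for $V(b),B(b)$. Choose an even smooth $\chi_0$ supported in $(-a,a)$, with $0\le\chi_0\le1$ and $\int\chi_0^2\ge2a(1-\varepsilon)$. Put $\omega_k=\pi k/a$. For the integers $k$ with $\varepsilon\le b\omega_k\le1-\varepsilon$, define
$$h_k(y)=\frac{\chi_0(y)\sin\omega_ky}{\{ag_0(y)\}^{1/2}},\qquad v_k=\frac{(g_0h_k)'}{\omega_k},\qquad g_u=g_0+\sum_ku_kv_k.$$
The $h_k$ are odd. The $v_k$ are even and have integral zero. Leibniz' rule and the orthogonality of the trigonometric system give, for $0\le j\le\beta$ and all $u$,
$$\int\Big(\sum u_kh_k\Big)^2g_0\le\sum u_k^2,\qquad \int\Big(\sum u_kv_k^{(j)}\Big)^2\Big/g_0\le(1+o(1))\sum\omega_k^{2j}u_k^2.\tag{5.1}$$

Let $F(u)=L^{-1}\sum\omega_k^{2\beta}u_k^2$ and $\mathscr U=\{F\le1-\varepsilon/4\}$. On $\mathscr U$ we have $\sup|g_u/g_0-1|=O(b^{\beta-1/2})$. Hence $g_u\in\mathscr G$ for large $n$.

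Take $g=g_u$ with $u\in\mathscr U$, and put $e_k=v_k/g$. Let $Y_1,\dots,Y_n$ be i.i.d. with density $g$. Independently, let $\vartheta$ have density $\lambda(\vartheta)=2\cos^2\pi\vartheta$ on $[-\frac12,\frac12]$. Write $Z(\varphi)=n^{-1/2}\sum\varphi(Y_i)$ and $Z=Z(l)$, and define
$$D=T(\vartheta+Y_1,\dots,\vartheta+Y_n)-\vartheta,\qquad R=n^{1/2}ID-Z,\qquad\sigma^2=ER^2.$$
Integration by parts in $\vartheta$ gives $E[D\{n^{1/2}Z+\lambda'/\lambda(\vartheta)\}]=1$. Since $Z$ is centered and independent of $\vartheta$,
$$|EZR|=n^{-1/2}|E[R\,\lambda'/\lambda(\vartheta)]|\le C\sigma n^{-1/2}.\tag{5.2}$$

We use the following linear and quadratic coefficients of $R$:
$$m_k=E[RZ(h_k)],\qquad d_k=E[RW_k],\qquad W_k=n^{-1}\sum_{i\ne j}h_k(Y_i)e_k(Y_j).$$
By (5.1), the Gram matrices of $(h_k)$ and $(e_k)$ in $L^2(G)$ have operator norm at most $1+o(1)$. Odd and even functions are orthogonal, so the Gram matrix of $(W_k)$ is $(n-1)/n$ times their entrywise product. It therefore obeys the same bound. The $W_k$ are also orthogonal to the $Z(h_j)$. Thus, with Euclidean norms,
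$$|m|^2+|d|^2\le(1+o(1))\sigma^2.\tag{5.3}$$

Lemma 5.1 shows that contamination magnifies the linear coefficients. Lemma 5.2 shows that they can be made small only at the expense of the quadratic ones.

**Lemma 5.1.** *For $c\in\mathscr C$ and $u\in\mathscr U$ we have $\sigma^2=O(\eta_n)$ and*
$$\Delta_n(T,c)\ge(1-o(1))\{\sigma^2+(\kappa-1)|m|^2\}-o(V+\kappa B).$$

*Proof.* Let $\varphi$ be the component of $\sum m_kh_k/|m|$ orthogonal to $l$ in $L^2(G)$, with $\varphi=0$ if $m=0$. Then $\varphi$ is odd, $\|\varphi\|_G\le1+o(1)$ and $\sup|\varphi|\le Cb^{-1/2}$. By (5.2),
$$E[RZ(\varphi)]\ge|m|-C\sigma n^{-1/2}.$$

For $0\le z\le1$ consider the densities $q_\pm=(1\pm zn^{-1/2}\varphi)g$. Their likelihood ratios are $\Lambda_\pm=\prod_i\{1\pm zn^{-1/2}\varphi(Y_i)\}$. Put $\Lambda_0=(\Lambda_++\Lambda_-)/2$ and $\Lambda_1=(\Lambda_+-\Lambda_-)/2$.

Suppose that $0\le t\le2c(nI)^{-1/2}$ and
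$$n\|q_+^{1/2}-s(\cdot+t)\|^2\le c^2.\tag{5.4}$$
By symmetry, $q_\pm(\cdot-\vartheta)\in N_n(\vartheta\mp t,g,c)$. Also $EZ\Lambda_\pm=0$ and $EZ^2\Lambda_\pm=I$. Averaging the risk over $\vartheta$ and the two signs gives
$$\begin{aligned}\Delta_n(T,c)+\kappa I&\ge\tfrac12\sum_\pm E[(Z+R\pm n^{1/2}It)^2\Lambda_\pm]\\&=I+nI^2t^2+2n^{1/2}It\,ER\Lambda_1+2EZR\Lambda_0+ER^2\Lambda_0.\end{aligned}\tag{5.5}$$

First take $z=0$ and $t=2c(nI)^{-1/2}$. Then (5.4) holds, because $\|s-s(\cdot+t)\|^2\le It^2/4$. From (5.2) and (5.5) we get $\eta_n\ge\sigma^2-C\sigma n^{-1/2}$. Hence $\sigma^2=O(\eta_n)$.

Next take
$$\bar m=\min(|m|,\eta_n^{1/2}/c),\qquad z=2c\bar mI^{-1/2},$$
with $\bar m=|m|$ if $c=0$. Both $\bar m$ and $z$ are $O(\eta_n^{1/2})$. We have
$$q_+^{1/2}-s=s\{\tfrac12zn^{-1/2}\varphi+O(z^2\varphi^2/n)\},\qquad\|s-s(\cdot+t)-\tfrac12tls\|=O(t^2).$$
Since $l$ is bounded and orthogonal to $\varphi$,
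$$\begin{aligned}4n\|q_+^{1/2}-s(\cdot+t)\|^2&\le nIt^2+(1+o(1))z^2+C(tz^2+n^{1/2}t^2z)\\&\le nIt^2+z^2+o(z^2+c^2B).\end{aligned}$$
The last step uses $c^2/n=o(B)$, from (2.5). So (5.4) holds for a value of $t$ with
$$nIt^2=4c^2-z^2-o(z^2+c^2B)=4c^2(1+o(1)).\tag{5.6}$$

We now bound the three expectations in (5.5). Expanding the products into orthogonal terms gives $E\{\Lambda_1-zZ(\varphi)\}^2=O(z^6)$. Hence
$$ER\Lambda_1\ge z\bar m-C\sigma(zn^{-1/2}+z^3).\tag{5.7}$$

Put $f(x)=(I+xn^{-1}\int l^2\varphi^2g)(1+xn^{-1}\|\varphi\|_G^2)^{n-1}$. Independence, parity and $\int l\varphi g=0$ yield
$$E[Z^2(\Lambda_0-1)^2]=\tfrac12\{f(z^2)+f(-z^2)\}-f(0)=O(z^4).$$
Together with (5.2), this gives
$$|EZR\Lambda_0|\le C\sigma(n^{-1/2}+z^2).\tag{5.8}$$

Finally, $\Lambda_0\ge(\Lambda_+\Lambda_-)^{1/2}\ge1-z^2n^{-1}\sum\varphi^2(Y_i)$. By Hoeffding's inequality, the last average exceeds 2 with probability at most $\exp(-nb^2/C)$. Since $\Lambda_0\ge0$ and $|R|\le Cn^{1/2}$,
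$$ER^2\Lambda_0\ge(1-2z^2)\sigma^2-o(V).\tag{5.9}$$

Insert (5.6)–(5.9) into (5.5). The main terms are $\kappa I-4c^2\bar m^2+8c^2\bar m^2+\sigma^2$. For the errors, (2.5) gives
$$c\sigma z^3=O(c\eta_nz^2)=o(z^2),\qquad c\sigma zn^{-1/2}=o(\sigma^2+z^2),\qquad\sigma n^{-1/2}=o(\sigma^2+V).$$
Consequently
$$\Delta_n(T,c)\ge(1-o(1))(\sigma^2+4c^2\bar m^2)-o(V+\kappa B).$$
Both $\Delta_n(T,c)$ and $V+\kappa B$ are at most $\eta_n$. So $c^2\bar m^2<\eta_n$ for large $n$, which means that $\bar m=|m|$. ∎

**Lemma 5.2.** *There is a probability density $\Pi$ on $\mathscr U$ such that*
$$\int\{\sigma^2+(\kappa'-1)|m|^2\}\Pi\,du\ge(r_\varepsilon-o(1))\Delta_n^*(\kappa'),$$
*where $r_\varepsilon$ depends only on $\varepsilon$ and $\beta$, and $r_\varepsilon\to1$ as $\varepsilon\to0$.*

*Proof.* We have $m_k=n^{1/2}I\,E[DZ(h_k)]-\int gh_k'$. The bounded function $D$ of $(\vartheta,Y)$ does not depend on $u$. Differentiating with respect to $u_k$ gives
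$$\partial_km_k=n^{1/2}E[(Z+R)Z(h_k)Z(e_k)]+\frac{\partial_kI}I\Big(m_k+\int lh_kg\Big)-\int v_kh_k'.$$
The middle term is $O(1)$, because $\partial_kI=\int(2l'-l^2)v_k$. Also $n^{1/2}E[ZZ(h_k)Z(e_k)]=\int lh_ke_kg=O(1)$. Next,
$$Z(h_k)Z(e_k)=W_k+n^{-1/2}Z(h_ke_k),$$
where $h_ke_k$ is odd and bounded. Lastly, $\int v_kh_k'=\omega_k\{\int\chi_0^2/(2a)+o(1)\}$. Therefore, uniformly in $k$ and $u$,
$$n^{1/2}d_k-\partial_km_k\ge(1-\varepsilon-o(1))\omega_k.$$

Let $\Pi$ be a smooth density supported in $\mathscr U$, and put $J_k=\int(\partial_k\Pi)^2/\Pi$. Integrate the last inequality against $\Pi$, integrate by parts, and apply the Cauchy–Schwarz inequality. This gives
$$\int(d_k^2+\kappa'm_k^2)\Pi\,du\ge\frac{(1-\varepsilon-o(1))^2\omega_k^2}{n+J_k/\kappa'}.\tag{5.10}$$

To choose $\Pi$, start from independent centered normal variables $u_k$ with variances
$$\tau_k^2=(1-\varepsilon)(n\kappa')^{-1}\{(b\omega_k)^{1-\beta}-1\}.$$
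A Riemann sum and (2.2) show that
$$EF\le\frac{(1-\varepsilon+o(1))a}{\pi Ln\kappa'b^{2\beta+1}}\int_0^1(x^{\beta+1}-x^{2\beta})\,dx=1-\varepsilon+o(1).$$
Moreover $\omega_k^{2\beta}\tau_k^2=O(b)$, so $\operatorname{Var}F=O(b)$.

Multiply the normal density by $\zeta(F)^2$ and normalize. Here $\zeta$ is a fixed smooth function with values in $[0,1]$, equal to 1 below $1-\varepsilon/2$ and to 0 above $1-\varepsilon/3$. The normalizing constant tends to 1. The resulting density $\Pi$ satisfies
$$J_k^{1/2}\le(1+o(1))(\tau_k^{-1}+C\omega_k^{2\beta}\tau_k)=(1+o(1))\tau_k^{-1}.$$
Hence the right side of (5.10) is at least $(1-\varepsilon-o(1))^3n^{-1}\omega_k^2\{1-(b\omega_k)^{\beta-1}\}$.

Sum over $k$ and use (5.3). The integral in the lemma is then at least
$$(1-\varepsilon-o(1))^3\frac a{\pi nb^3}\int_\varepsilon^{1-\varepsilon}x^2(1-x^{\beta-1})\,dx.$$
The integral over $[0,1]$ equals $(\beta-1)/\{3(\beta+2)\}$. Comparison with (2.3) proves the lemma. ∎

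We can now prove the theorem. Let $c',c''\in\mathscr C$ and $w\in[0,1]$. Apply the two lemmas with $\kappa'=w\kappa(c')+(1-w)\kappa(c'')$. The bound in Lemma 5.1 is affine in $\kappa$, and $\sigma$ and $m$ do not depend on $c$. Letting $\varepsilon$ tend to zero slowly, we obtain
$$w\Delta_n(T,c')+(1-w)\Delta_n(T,c'')\ge(1-\varepsilon_n)\min_{b\in\mathscr B_n}\{V(b)+\kappa'B(b)\},\tag{5.11}$$
where $\varepsilon_n\to0$ does not depend on $T$, $c'$, $c''$ or $w$.

For $c\in\mathscr C$, let $\mathscr B(c)$ be the set of $b\in\mathscr B_n$ for which the inequality in (2.4) holds. By convexity it is a compact interval, possibly empty. The difference
$$(1-\varepsilon_n)\{V(b)+\kappa'B(b)\}-w\Delta_n(T,c')-(1-w)\Delta_n(T,c'')$$
is convex in $b$ and affine in $w$. By (5.11) and the minimax theorem, some $b$ makes it nonpositive for every $w$. Thus $\mathscr B(c')\cap\mathscr B(c'')\ne\emptyset$. Compact intervals that meet pairwise have a common point, and this point satisfies (2.4). ∎

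## 6. Proof of Theorem 3.1

Notation introduced in Sect. 5 is not retained, except for $V$ and $B$.

Let $q\in N_n(\theta,g,c)$, with law $Q$. Choose $t_0$ to minimize $\|q^{1/2}-s(\cdot-\theta-t_0)\|$. Then $\|s-s(\cdot+t_0)\|\le2cn^{-1/2}$. This distance is at least $G([0,|t_0|])$, so $t_0=O(cn^{-1/2})$.

The statistic $\hat t$ is translation equivariant, and $|\hat\theta_b-\theta|\le\min(|\hat t-\theta|,2)$. In bounding the right side we may therefore assume that $\theta+t_0=0$. Put
$$u=q^{1/2}-s,\qquad\rho=\|u\|,\qquad x=n^{1/2}\rho\le c,\qquad\Omega=x^2+V+\kappa B.$$
The minimizing property gives $\int uls=0$. Plancherel's formula gives $\|s-s(\cdot+t_0)\|^2=It_0^2/4+O(t_0^4)$. Expanding $\|u+s-s(\cdot+t_0)\|^2\le c^2/n$ and using (2.5), we get
$$nIt_0^2/4+x^2\le c^2+C(c^4/n+xc^2n^{-1/2})=c^2+o(\Omega).\tag{6.1}$$

Define
$$g_b=g_0+K_b*v,\qquad\psi=-g_b'/g_b,\qquad J=\int\psi lg=\int\psi'g,\qquad w=\chi/g_b.$$
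We have $g_b/g\to1$ uniformly. Since $v'$ is bounded and $v''$ is bounded in $L^1$, the functions $\psi$ and $w$ are bounded, and for $j\ge1$
$$\sup|w^{(j)}|+\|\psi^{(j)}\|_1+b\sup|\psi^{(j)}|=O(b^{1-j}).\tag{6.2}$$

**Lemma 6.1.** $\|\psi-l\|_G^2\le(1+o(1))B$. *In particular, $J=I+o(1)$.*

*Proof.* Let $K^*$ be the $(\beta-1)$-fold primitive of $K-\delta_0$, where $\delta_0$ is the unit mass at zero. By (3.1), $K^*$ is a bounded function with compact support, and its Fourier transform has modulus at most 1. We have $(g_b-g)'=b^{\beta-1}K_b^**v^{(\beta)}$.

The functions $1/s$ are uniformly Lipschitz on compact sets. Therefore
$$\|(g_b-g)'/s\|\le b^{\beta-1}\{\|K_b^**(v^{(\beta)}/s)\|+O(b)\}\le b^{\beta-1}\{L^{1/2}+O(b)\}.$$
Also $\|g_b-g\|=O(b^\beta)$ by (3.1). The lemma follows from the identity $\psi-l=-\{(g_b-g)'+l(g_b-g)\}/g_b$. ∎

Let $P_n$ be the empirical measure, and put
$$\nu_0=P_n-Q,\quad\mu=Q-G,\quad\nu=\nu_0+\mu,\quad\alpha_0=n^{-1/2}\log n,\quad\alpha=\alpha_0+\rho.$$
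By (2.5), $\alpha b^{-3/2}\to0$ and $\alpha_0b^{-2}\to0$.

For every Borel set $S$ we have $|\mu|(S)\le\rho\{2G(S)^{1/2}+\rho\}$. Hence, for intervals $S$ of length $O(b)$,
$$Q(S)\le Cb,\qquad|\mu|(S)\le C\rho b^{1/2},\qquad\text{and also }|\mu|(R)\le C\rho.\tag{6.3}$$

Split the line into $n$ intervals of $Q$-measure $1/n$, and apply Bernstein's inequality to all unions of consecutive ones. This gives an event $\mathscr E$, of probability $1-O(n^{-3})$, on which
$$|\nu_0(S)|\le C\alpha_0\{Q(S)^{1/2}+n^{-1/2}\}\qquad\text{for every interval }S.$$
On $\mathscr E$, $|\nu(S)|\le C\alpha$ for all intervals. It follows that the sample median and $\nu(\psi)=\int\psi\,d\nu$ are $O(\alpha)$.

For intervals of length at most $b$ we have the better bound $|\nu(S)|\le C\alpha b^{1/2}$. Integrating by parts on consecutive intervals of length $b$ yields
$$|\nu(f)|\le C\alpha b^{-1/2}(\|f\|_1+b\|f'\|_1).\tag{6.4}$$
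The same inequality holds for translates of $\nu$, and for $\nu_0$ with $\alpha_0$ in place of $\alpha$.

Write $\nu^2(h)=\iint h\,d\nu\,d\nu$, and similarly for other measures. Define
$$k(y,z)=-\partial_y\{w(y)\bar K_b(y,z)\},\qquad k_1=(\partial_y+\partial_z)k,$$
$$\zeta=K_b*(wg'')-\psi',\qquad H(y,z)=k(y,z)+\psi(y)\zeta(z)/J.$$
The kernels $k$ and $H$ are odd in $y$ and even in $z$. The partial derivatives of $k$ of order $j\ge0$ are $O(b^{-2-j})$, and they vanish outside the band
$$\{|y|\le C,\ \big||y|-|z|\big|\le Cb\}.$$
Also $\sup|\zeta|=O(b^{-1})$ and $\|\zeta\|_1+b\|\zeta'\|_1=O(1)$.

**Lemma 6.2.** *On $\mathscr E$,*
$$J\hat t=\nu(\psi)+\nu^2(H)+O(\alpha|\nu^2(k_1)|+\alpha^3b^{-5/2}).$$

*Proof.* Let $t=O(\alpha)$, and let $\nu_t$ be the empirical measure of the $X_i-t$, minus $G$. Identifying densities with measures, we have
$$\nu_t=\tilde\nu_t+tg'+r_t,\qquad\tilde\nu_t(f)=\nu(f(\cdot-t)),\qquad\|r_t\|_1=O(t^2).$$
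All these measures satisfy (6.4). Integrating a derivative of $k$ of order $j$ against one such measure, in either variable, gives $O(\alpha b^{-3/2-j})$. Integrating it against two gives $O(\alpha^2b^{-2-j})$.

For large $n$ we have $\hat g_t=g_b(1+\xi)$, where $\xi(y)=w(y)\nu_t(\bar K_b(y,\cdot))$. The function $\xi$ is supported in a fixed compact set, and $\xi^{(j)}=O(\alpha b^{-j-1/2})$ by (6.4). So the truncation in $\hat l_t$ is inactive, and
$$\hat l_t=\psi-\xi'+\xi\xi'/(1+\xi).$$
This function is odd, so $U(t)=\nu_t(\hat l_t)$. Applying (6.4) to the last summand gives
$$U(t)=\nu_t(\psi)+\nu_t^2(k)+O(\alpha^3b^{-5/2}).$$

Taylor's formula, (6.2), (6.4) and $\int\psi''g=0$ give
$$\nu_t(\psi)=\nu(\psi)-t\nu(\psi')-tJ+O(\alpha^3b^{-2}).$$
In $\nu_t^2(k)$, the terms containing $r_t$ are $O(\alpha^3b^{-3/2})$. Further,
$$\int k(y,z)g'(z)\,dz=0,\qquad\int k(y,z)g'(y)\,dy=K_b*(wg'')(z).$$
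Expanding the translations in $t$, we find
$$\nu_t^2(k)=\nu^2(k)-t\nu^2(k_1)+t\nu(K_b*(wg''))+O(\alpha^3b^{-3/2}+\alpha^4b^{-4}).$$
Since $\alpha b^{-3/2}\to0$, these expansions combine to
$$U(t)=\nu(\psi)-tJ+\nu^2(k)+t\nu(\zeta)-t\nu^2(k_1)+O(\alpha^3b^{-5/2}).\tag{6.5}$$

Here $\nu(\zeta)=O(\alpha b^{-1/2})$ and $\nu^2(k_1)=O(\alpha^2b^{-3})=o(1)$. Splitting $\nu=\nu_0+\mu$ and using $|\mu|(R)\le C\rho$, we also get
$$\nu^2(k)=O(\alpha_0^2b^{-2}+\alpha^2b^{-3/2})=o(\alpha).$$
Thus $U(t)=\nu(\psi)-tJ+o(\alpha)$, and $U$ has a zero of size $O(\alpha)$. The median is $O(\alpha)$ too, so $\hat t=O(\alpha)$.

At $t=\hat t$, (6.5) first gives $J\hat t=\nu(\psi)+O(\alpha^2b^{-2})$. Substituting this into the term $\hat t\nu(\zeta)$ proves the lemma. ∎

**Lemma 6.3.** *Let $\psi_\perp=\psi-(J/I)l$. On $\mathscr E$ we can write $n^{1/2}J\hat t=M+\Xi+\Gamma$, where $M$ is nonrandom, $E\Xi=0$, and*
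$$|M|\le2x\|\psi_\perp\|_G+o(x^2\kappa^{-1/2}),$$
$$E\Xi^2\le\|\psi\|_G^2+(A'/A)V+o(\Omega),\qquad\{E(\Gamma^2;\mathscr E)\}^{1/2}=o(\Omega\kappa^{-1/2}).$$

*Proof.* For a bounded kernel $h$, let $h^T(y,z)=h(z,y)$, and let $h^\circ$ be $h$ centered under $Q$ in each variable. Then
$$\nu^2(h)=W(h)+D(h)+\nu_0(\lambda_h)+\mu^2(h),$$
where
$$W(h)=n^{-2}\sum_{i\ne j}h^\circ(X_i,X_j),\qquad D(h)=n^{-2}\sum_ih^\circ(X_i,X_i),$$
and $\lambda_h=\int(h+h^T)(\cdot,z)\,d\mu(z)$. The variable $W(h)$ is centered and orthogonal to every $\nu_0(f)$. It satisfies
$$EW(h)^2\le(2n^2)^{-1}\iint(h+h^T)^2\,dQ\,dQ.\tag{6.6}$$

Consider first $h=k_1$. By (6.3) and (6.6), the terms $W(k_1)$, $\nu_0(\lambda_{k_1})$ and $\mu^2(k_1)$ are $O(\alpha^2b^{-5/2})$ in $L^2$. The operator $\partial_y+\partial_z$ annihilates $K_b(y-z)$, so
$$|k_1^\circ(y,y)|\le Cb^{-2}+Cb^{-3}1\{|y|\le Cb\}.$$
Hence $D(k_1)=O(n^{-1}b^{-2})$ in $L^2$. Altogether, $\nu^2(k_1)=O(\alpha^2b^{-5/2})$ in $L^2$.

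Now consider $h=H$. We have
$$nED(H)=\int H(y,y)\,dQ-\iint H\,dQ\,dQ.$$
By parity, both integrals vanish when $Q$ is replaced by $G$. Since $\sup|H|=O(b^{-2})$, it follows that $D(H)=O(n^{-1}\alpha b^{-2})$ in $L^2$.

Set
$$M=n^{1/2}\{\mu(\psi)+\mu^2(H)\},\qquad\Xi=n^{1/2}\{\nu_0(\psi+\lambda_H)+W(H)\}.$$
By Lemma 6.2, the remainder $\Gamma$ has $L^2$ norm $O(n^{1/2}\alpha^3b^{-5/2})$ on $\mathscr E$. This gives the claim for $\Gamma$, because (2.5) implies
$$(\kappa n)^{1/2}\alpha^3b^{-5/2}\le C\frac{\kappa x^2}{nb^{5/2}}+C(\kappa VB)^{1/2}\frac{\log^3n}{(nb^{2\beta})^{1/2}}=o(\Omega).$$

Since $\int uls=0$, we have $\mu(\psi)=2\int\psi_\perp su+O(\rho^2)$. By (6.3), $\mu^2(H)=O(\rho^2b^{-3/2})$. The bound on $M$ now follows from $\kappa/(nb^3)\to0$.

Again by (6.3), $\sup|\lambda_H|=O(\rho b^{-3/2})=o(1)$ and $\int|\lambda_H|\,dQ=O(\rho/b)$. Hence
$$\int(\psi+\lambda_H)^2dQ\le\|\psi\|_G^2+O(\rho/b),$$
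and $\rho/b=O(x(bV)^{1/2})=o(\Omega)$.

It remains to evaluate the integral in (6.6) for $h=H$. Replacing $H$ by $k$ and then $Q$ by $G$ changes it by $o(b^{-3})$. By parity, $\iint kk^T\,dG\,dG=0$. Finally,
$$\iint k^2\,dG\,dG=(1+o(1))\,\tfrac12b^{-3}\|K'\|^2\int w^2g^2=(1+o(1))A'b^{-3}.$$
Thus $nEW(H)^2\le(1+o(1))(A'/A)V$, which completes the bound on $E\Xi^2$. ∎

To finish the proof of the theorem, put $B'=(I/J)^2\|\psi_\perp\|_G^2$. Then $I^2\|\psi\|_G^2/J^2=I+B'$, and $B'\le(1+o(1))B$ by Lemma 6.1.

The complement of $\mathscr E$ contributes $O(n^{-2})$ to the normalized risk. On $\mathscr E$,
$$n^{1/2}(\hat t-\theta)=n^{1/2}t_0+(M+\Xi+\Gamma)/J,$$
and each term is $O(\kappa^{1/2})$ in $L^2$. With $y=(nI)^{1/2}|t_0|/2$, Lemma 6.3 therefore gives
$$nI^2E_q(\hat\theta_b-\theta)^2\le4(yI^{1/2}+xB'^{1/2})^2+I+B'+(A'/A)V+o(\Omega).$$

Fix $\varepsilon\in(0,1)$. By the Cauchy–Schwarz inequality and (6.1),
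$$\begin{aligned}(yI^{1/2}+xB'^{1/2})^2&\le\{y^2+(1-\varepsilon)x^2\}\{I+B'/(1-\varepsilon)\}\\&\le c^2I+c^2B'/(1-\varepsilon)-\varepsilon Ix^2+o(\Omega).\end{aligned}$$
For large $n$ the negative term absorbs all errors of order $o(x^2)$. Hence
$$nI^2E_q(\hat\theta_b-\theta)^2-\kappa I\le(A'/A)V+\kappa B/(1-\varepsilon)+o(V+\kappa B).$$
Since $\varepsilon$ is arbitrary, (3.2) follows. ∎
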